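\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Real}{\mathbb R}
\newcommand{\Fb}{\bar F}
\newcommand{\av}[1]{\langle #1\rangle_s}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textsc{\large On necessary and sufficient conditions for the convergence of entropy of the $k^{th}$ extreme}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.3in}

\noindent{\bf Abstract:} For an absolutely continuous distribution in a max domain of attraction and a fixed $k\ge1$, we find the exact condition under which the entropy of the normalized $k^{th}$ extreme tends to the entropy of its limit law. Apart from an integrability condition, which is also necessary, the von Mises condition must hold in geometric mean over the upper tail. The criterion does not involve $k$ and needs no monotonicity or continuity of the density. We also characterize convergence to every other finite limit, convergence of the R\'enyi entropy of every order $0<\beta<\infty$ at which that of the limit law is finite, and, for the standard centering, convergence in relative entropy. Finally, under two integrability assumptions and for an explicit scale, we show that entropy convergence by itself forces the distribution into the domain of attraction, and we characterize rates of convergence down to $O(1/n)$.

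\vspace{0.15in}\noindent{\bf Keywords:} Entropy convergence, R\'enyi entropy, Relative entropy, $k^{th}$ extreme, von Mises condition, Tauberian theorem.

\vspace{0.15in}\noindent{\bf MSC 2020 classification:} 60G70, 60F05, 94A17.

\section{Introduction}

The Shannon entropy of a probability density function (pdf) $f$, its R\'enyi entropy of order $\beta\in(0,\infty)\setminus\{1\}$, and its relative entropy with respect to a pdf $g$ are
\[
h(f)=-\int f\log f,\qquad h_\beta(f)=\frac1{1-\beta}\log\int f^\beta,\qquad D(f\|g)=\int f\log\frac fg .
\]
We put $h_1=h$. We say that $h(f)$ exists if $\int f|\log f|<\infty$, and that $h_\beta(f)$, $\beta\ne1$, exists if $\int f^\beta<\infty$. A limit statement about entropies always includes their existence for all large $n$.

Let $X,X_1,X_2,\ldots$ be independent with distribution function (df) $F$ and pdf $f$, and let $\Fb=1-F$. One writes $F\in\D(G)$, for a nondegenerate df $G$, if there are $a_n>0$ and $b_n\in\Real$ such that
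\begin{equation}\label{doa}
F^n(a_nx+b_n)\to G(x)\quad\text{weakly}.
\end{equation}
Up to type, $G$ is the Fr\'echet, Weibull or Gumbel law, and $G$ will always denote one of these. We handle them together with the following notation, where $\alpha>0$:
\[
\begin{array}{l|c|c|c}
G&\xi&\sigma&\tau(y)\\ \hline
\Phi_\alpha(x)=\exp(-x^{-\alpha}),\ x>0&1/\alpha&1/\alpha&y^{-1/\alpha}\\
\Psi_\alpha(x)=\exp(-|x|^{\alpha}),\ x<0&-1/\alpha&1/\alpha&-y^{1/\alpha}\\
\Lambda(x)=\exp(-e^{-x}),\ x\in\Real&0&1&-\log y
\end{array}
\]
Thus $\tau$ is the inverse of $-\log G$, and $\tau'(y)=-\sigma y^{-1-\xi}$ for $y>0$.

Fix $k\ge1$. The $k^{th}$ extreme $X_{n-k+1:n}$ is the $k^{th}$ largest of $X_1,\ldots,X_n$. With $B(n,k)=(k-1)!(n-k)!/n!$, the pdf of $(X_{n-k+1:n}-b_n)/a_n$ is
\begin{equation}\label{gn}
g_n^{(k)}(x)=a_nf(a_nx+b_n)\,q_n(\Fb(a_nx+b_n)),\qquad q_n(u)=\frac{u^{k-1}(1-u)^{n-k}}{B(n,k)}.
\end{equation}
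Under (\ref{doa}) this variable converges in law to $\tau(Y)$, where $Y$ has the gamma pdf $y^{k-1}e^{-y}/\Gamma(k)$. The pdf $g^{(k)}$ of $\tau(Y)$ satisfies
\begin{equation}\label{g}
g^{(k)}(\tau(y))=\frac{y^{k+\xi}e^{-y}}{\sigma\Gamma(k)},\qquad y>0.
\end{equation}

For sums with finite variance, Barron (1986) proved that the entropy converges as soon as it is finite for one $n$. For extremes, the results known to us give sufficient conditions. Ravi and Saeb (2014) studied $h(g_n^{(k)})$, and the relative entropy of maxima, for nonincreasing $f$. Our starting point is Theorem 2.1 of Saeb (2024). It states that $h(g_n^{(k)})\to h(g^{(k)})$ for $k\ge2$ if $F\in\D(G)$, $f$ is nonincreasing and eventually positive, and $h(f)$ exists. Saeb (2014) treated $h_\beta$ for $k=1$ and $\beta>1$, with $f$ eventually decreasing and $\int f^\beta<\infty$. Johnson (2024) obtained convergence of entropy and relative entropy for $k=1$ and $G=\Lambda$ from a von Mises representation with further restrictions, and asked when the entropy converges at rate $O(1/n)$. The hypotheses of these theorems imply the von Mises condition, which is the condition for locally uniform convergence of the densities (de Haan and Resnick, 1982; Sweeting, 1985).

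We show that the right condition for entropy is an averaged one. It is strictly weaker than the von Mises condition and strictly stronger than convergence in total variation, so the direct analogue of Barron's theorem is false. The idea is to write the loss of entropy as a Laplace transform of a positive measure, up to a vanishing error, and then to apply Karamata's Tauberian theorem. Section 2 contains three lemmas and the theorems, Section 3 the proofs, and the appendix the classical results that we quote.

The endpoints of the support of $F$ are $l(F)$ and $r(F)$. We write $\av{\chi}=s^{-1}\int_0^s\chi(u)\,du$. The letter $K$ denotes finite positive constants that may change from line to line. They may depend on $F$, $k$ and the other fixed data, but not on running variables.

\section{Main Results}

Throughout, $F$ is absolutely continuous and $k\geq1$ is fixed. For $0<u<1$ and Borel sets $E\subset(0,1)$ put
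\[
V(u)=\inf\{x:\Fb(x)\le u\},\quad w(u)=\frac{u^{1+\xi}}{f(V(u))},\quad
\nu(E)=\int_{\{x:\,\Fb(x)\in E\}}\Fb^{1+\xi}(x)\,dx .
\]
We have $\Fb(V(u))=u$, and $V$ carries the uniform law to $F$, so $0<w<\infty$ a.e. Restricting the integral that defines $\nu(E)$ to $\{f>0\}$ gives $\int_Ew\,du$. Also $\{x:s<\Fb(x)\le t\}=[V(t),V(s))$. Hence
\begin{equation}\label{nu}
\nu(du)\ge w(u)\,du,\qquad V(s)-V(t)=\int_{(s,t]}u^{-1-\xi}\,\nu(du),\quad 0<s<t<1 .
\end{equation}
Further let
\[
\ell(s)=\frac{\nu((0,s])}{s}=\frac1s\int_{V(s)}^{r(F)}\Fb^{1+\xi}(x)\,dx,\qquad \ell_n=\sigma a_nn^{-\xi}.
\]
If $U_n$ has pdf $q_n$, then $Z_n=(V(U_n)-b_n)/a_n$ has pdf $g_n^{(k)}$, and (\ref{gn}) gives
\begin{equation}\label{key}
g_n^{(k)}(Z_n)=\frac{P_n\,\ell_n}{w(U_n)},\qquad P_n=\frac{(nU_n)^{k+\xi}(1-U_n)^{n-k}}{\sigma n^kB(n,k)} .
\end{equation}
This leads to the first lemma. The reduction to a beta variable is standard; see Ebrahimi et al.\ (2004), and Johnson (2024) for maxima.

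\begin{lem}\label{L1}
Let $a_n>0$ and $b_n$ be arbitrary.
\begin{enumerate}
\item[(i)] The entropy $h(g_n^{(k)})$ exists if and only if $E|\log w(U_n)|<\infty$, and then
\[
h(g_n^{(k)})=H_n+E\log\frac{w(U_n)}{\ell_n},\qquad\text{where } H_n=-E\log P_n=h(g^{(k)})+O(1/n).
\]
\item[(ii)] Let $\beta\neq1$, $p=\beta k+\xi(\beta-1)$ and $t_n=\beta(n-k)$. The entropy $h_\beta(g^{(k)})$ exists if and only if $p>0$, and then
\[
\frac{\int (g_n^{(k)})^\beta}{\int (g^{(k)})^\beta}=(1+o(1))\,\frac{t_n^p}{\Gamma(p)\ell_n^{1-\beta}}\int_0^1u^{p-1}(1-u)^{t_n}w^{1-\beta}(u)\,du .
\]
\end{enumerate}
\end{lem}

We call $\beta\in(0,\infty)$ \emph{admissible} for $k$ if $\beta k+\xi(\beta-1)>0$. The order $\beta=1$ is always admissible. The second lemma restates the classical criteria of Gnedenko and de Haan, and the third is the form of Karamata's Tauberian theorem that we need.

\begin{lem}\label{L2}
$F\in\D(G)$ if and only if $\ell$ is finite and slowly varying at $0$. In that case $\ell_n\sim\ell(1/n)$ for every choice of norming constants in (\ref{doa}).
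\end{lem}

\begin{lem}\label{L3}
Let $\eta$ be a positive measure on $(0,1/2]$ that is finite on compact subsets. Let $S>0$ be slowly varying at $0$, with $\log S$ bounded on compact subsets of $(0,1/2]$. Let $p>0$, $0\le C<\infty$, $t_n\uparrow\infty$ and $t_{n+1}/t_n\to1$. Put $\eta^*(du)=u^{p-1}S(u)\eta(du)$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\eta((0,s])/s\to C$ as $s\downarrow0$;
\item[(b)] $\eta^*((0,s])/(s^pS(s))\to C/p$ as $s\downarrow0$;
\item[(c)] $\dfrac{t_n^p}{\Gamma(p)S(1/t_n)}\displaystyle\int(1-u)^{t_n}\,\eta^*(du)\to C$ as $n\to\infty$.
\end{enumerate}
In particular, (a) holds if and only if $\int q_n\,d\eta\to C$.
\end{lem}

For $F\in\D(G)$ define the von Mises ratio
\[
R(x)=\frac{f(x)}{\Fb^{2+\xi}(x)}\int_x^{r(F)}\Fb^{1+\xi}(y)\,dy,\qquad l(F)<x<r(F),
\]
and the logarithms of its geometric and power means over the tail,
\[
\mu_1(x)=E(\log R(X)\mid X>x),\qquad
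\mu_\beta(x)=\frac{\log E(R^{\beta-1}(X)\mid X>x)}{\beta-1}\quad(\beta\ne1).
\]
The proof below shows that these are well defined in $(-\infty,\infty]$ for $x$ near $r(F)$.

\begin{rem}
The von Mises condition is $R(x)\to1$ as $x\uparrow r(F)$. By Karamata's theorem on integrals of regularly varying functions, $R(x)$ agrees up to a factor $1+o(1)$ with $xf(x)/(\alpha\Fb(x))$ if $G=\Phi_\alpha$, and with $(r(F)-x)f(x)/(\alpha\Fb(x))$ if $G=\Psi_\alpha$. These ratios may replace $R$ in all the theorems.
\end{rem}

Away from the right endpoint we need the following condition, in which $f^\beta$ is to be read as $f|\log f|$ when $\beta=1$:
\[
(A_\beta)\qquad\text{there is $m\ge0$ such that }\int_{-\infty}^xF^mf^\beta<\infty\text{ for every }x<r(F).
\]
It holds with $m=0$ if $h_\beta(f)$ exists.

\begin{thm}\label{T1}
Let $F\in\D(G)$ with norming constants $a_n,b_n$, let $\beta$ be admissible for $k$, and let $c\in\Real$. Then
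\[
\lim_{n\to\infty}h_\beta(g_n^{(k)})=h_\beta(g^{(k)})-c
\]
if and only if $(A_\beta)$ holds and $\mu_\beta(x)\to c$ as $x\uparrow r(F)$. This is possible only for $c\ge0$.
\end{thm}

The criterion does not contain $k$. So if the Shannon entropy has a finite limit for one $k$, then it has one for every $k$, with the same loss $c$. For $c=0$ the criterion takes the following form.

\begin{thm}\label{T2}
Let $F\in\D(G)$ with norming constants $a_n,b_n$, and let $\beta$ be admissible for $k$. Then $h_\beta(g_n^{(k)})\to h_\beta(g^{(k)})$ if and only if $(A_\beta)$ holds and, as $x\uparrow r(F)$,
\begin{align}
P(|R(X)-1|>\epsilon\mid X>x)&\to0\ \text{ for all }\epsilon>0,&&\text{in case }\beta<1;\label{c0}\\
E(|\log R(X)|\mid X>x)&\to0,&&\text{in case }\beta=1;\label{c1}\\
E(|R(X)-1|^{\beta-1}\mid X>x)&\to0,&&\text{in case }\beta>1.\label{c2}
\end{align}
Moreover, (\ref{c0}) is equivalent to $\int|g_n^{(k)}-g^{(k)}|\to0$. Hence $h_\beta(g_n^{(k)})\to h_\beta(g^{(k)})$ for one admissible $\beta$ implies convergence in total variation.
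\end{thm}

\begin{rem}
If $F\in\D(G)$ and $f$ is nonincreasing near $r(F)$, then $R\to1$ by Theorem \ref{A4}, so (\ref{c0})--(\ref{c2}) hold. Thus Theorem \ref{T2} contains Theorem 2.1 of Saeb (2024) and, for admissible orders, Theorem 2.1 of Saeb (2014). Convergence of extremes in total variation is a classical subject (Sweeting, 1985; Reiss, 1989, Chapter 5). We include a criterion for it only to make the link with entropy.
\end{rem}

\begin{thm}\label{T3}
Let $F\in\D(G)$ with norming constants $a_n,b_n$, where $b_n=0$ if $G=\Phi_\alpha$ and $b_n=r(F)$ if $G=\Psi_\alpha$. Then $D(g_n^{(k)}\|g^{(k)})\to0$ if and only if $(A_1)$ and (\ref{c1}) hold and, for some $\epsilon>0$,
\begin{equation}\label{B}
\begin{cases}
X>0\text{ a.s. and }EX^{-\epsilon}<\infty,&\text{if }G=\Phi_\alpha;\\
E|X|^{\epsilon}<\infty,&\text{if }G=\Psi_\alpha;\\
Ee^{-\epsilon X}<\infty,&\text{if }G=\Lambda.
\end{cases}
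\end{equation}
\end{thm}

Replacing $a_n$ by an equivalent sequence adds an arbitrary null sequence to the entropy. A rate therefore has a meaning only for a specified scale. We take
\[
\hat a_n=\frac{n^\xi}{\sigma B(n,k)}\int_{l(F)}^{r(F)}F^{n-k}(x)\Fb^{k+\xi}(x)\,dx
\]
and write $\hat g_n^{(k)}$ for the pdf of $X_{n-k+1:n}/\hat a_n$; centering does not affect entropy. For $G=\Lambda$ this scale is $k\,E(X_{n-k+1:n}-X_{n-k:n})$. Put
\[
J(s)=\log\ell(s)-\av{\log w}.
\]
This is the relative entropy of the law of $X$ given $X>V(s)$ with respect to the pdf proportional to $\Fb^{1+\xi}$ on $(V(s),r(F))$. The next theorem does not assume $F\in\D(G)$.

\begin{thm}\label{T4}
Suppose that $(A_1)$ holds and that $\int_{l(F)}^{r(F)}F^m\Fb^{1+\xi}<\infty$ for some $m\geq 0$.
\begin{enumerate}
\item[(i)] The following are equivalent: \textup{(a)} $h(\hat g_n^{(k)})\to h(g^{(k)})$; \textup{(b)} $J(s)\to0$ as $s\downarrow0$; \textup{(c)} $F\in\D(G)$ and (\ref{c1}) holds. They imply that (\ref{doa}) holds with $a_n=\hat a_n$ and suitable $b_n$.
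\item[(ii)] Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(0+)=0$ and $\omega(s)/s$ nonincreasing. Then
\[
h(\hat g_n^{(k)})=h(g^{(k)})+O(\omega(1/n))\iff J(s)=O(\omega(s))\ \text{ as }s\downarrow0 .
\]
\end{enumerate}
\end{thm}

\begin{rem}
Under these assumptions the rate is $O(1/n)$ exactly when $J(s)=O(s)$. This answers the question of Johnson (2024, Remark 3.7 of the arXiv version) for the scale $\hat a_n$. His scale is the reciprocal hazard rate at $V(1/n)$. The two scales coincide for the exponential law but not in general, and we claim no rate for his.
\end{rem}

The last result shows that the conditions above are different from one another and that every loss $c>0$ occurs.

\begin{prop}\label{P1}
For every $G$, $c>0$ and $\beta_0>1$, each of the following occurs for some absolutely continuous $F\in\D(G)$, simultaneously for all $k$.
\begin{enumerate}
\item[(i)] $h(f)$ exists and $\int|g_n^{(k)}-g^{(k)}|\to0$, but $h(g_n^{(k)})\to h(g^{(k)})-c$.
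\item[(ii)] For admissible $\beta$, $h_\beta(g_n^{(k)})\to h_\beta(g^{(k)})$ if and only if $\beta<\beta_0$.
\item[(iii)] $h_\beta(g_n^{(k)})\to h_\beta(g^{(k)})$ for all admissible $\beta$, but $R$ is essentially unbounded in every left neighbourhood of $r(F)$.
\end{enumerate}
\end{prop}

\section{Proofs}

We use repeatedly that $n^kB(n,k)=\Gamma(k)+O(1/n)$ and that the pdf of $nU_n$ satisfies
\begin{equation}\label{dom}
\frac{q_n(y/n)}n\to\frac{y^{k-1}e^{-y}}{\Gamma(k)},\qquad \frac{q_n(y/n)}n\le y^{k-1}e^{-y/2}\quad(n\ge2k).
\end{equation}
The convergence is locally uniform on $(0,\infty)$.

\begin{proof}[\textbf{Proof of Lemma \ref{L1}}]
(i) The variable $\log P_n$ is integrable, so (\ref{key}) gives the existence criterion and the identity. The logarithmic moments of the beta law are $E\log U_n=-\sum_{i=k}^n1/i$ and $E\log(1-U_n)=-\sum_{i=n-k+1}^n1/i$. With $\gamma$ denoting Euler's constant,
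\begin{align*}
H_n&=\log(\sigma n^kB(n,k))+(k+\xi)\Big(\sum_{i=k}^n\frac1i-\log n\Big)+\sum_{i=n-k+1}^n\frac{n-k}i\\
&=\log(\sigma\Gamma(k))+(k+\xi)\Big(\gamma-\sum_{i=1}^{k-1}\frac1i\Big)+k+O(1/n).
\end{align*}
Since $EY=k$ and $E\log Y=\sum_{i=1}^{k-1}1/i-\gamma$, the constant equals $h(g^{(k)})$ by (\ref{g}).

(ii) Raise (\ref{g}) and (\ref{key}) to the power $\beta-1$ and take expectations:
\begin{align*}
\int(g^{(k)})^\beta&=\frac{\sigma^{1-\beta}}{\Gamma(k)^\beta}\int_0^\infty y^{p-1}e^{-\beta y}\,dy,\\
\int(g_n^{(k)})^\beta&=\frac{\sigma^{1-\beta}n^p\ell_n^{\beta-1}}{(n^kB(n,k))^\beta}\int_0^1u^{p-1}(1-u)^{t_n}w^{1-\beta}(u)\,du .
\end{align*}
The integral in $y$ is finite exactly when $p>0$, and then it equals $\Gamma(p)\beta^{-p}$. It remains to note that $t_n\sim\beta n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{L2}}]
Given $a_n>0$, put $\nu_n(E)=n\nu(E/n)/\ell_n$. By (\ref{nu}), for $0<y<y'<n$,
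\[
\frac{V(y/n)-V(y'/n)}{a_n}=\sigma\int_{(y,y']}t^{-1-\xi}\,\nu_n(dt),
\]
while $\tau(y)-\tau(y')=\sigma\int_y^{y'}t^{-1-\xi}dt$. So, by Theorem \ref{A1}, (\ref{doa}) holds for some $b_n$ if and only if $\nu_n$ tends vaguely to Lebesgue measure on $(0,\infty)$. If $\ell$ is finite and slowly varying, this is the case when $a_n$ is chosen so that $\ell_n=\ell(1/n)$.

Conversely, assume the vague convergence. The identity $\nu_{2n}((1,2])=2(\ell_n/\ell_{2n})\nu_n((\frac12,1])$ gives $\ell_{2n}/\ell_n\to1$. Hence, for large $n$ and all $j\ge0$,
\[
\nu_n((2^{-j-1},2^{-j}])=2^{-j}\,\frac{\ell_{2^jn}}{\ell_n}\,\nu_{2^jn}((\tfrac12,1])\le(3/4)^j .
\]
Thus $\ell$ is finite and $y\ell(y/n)/\ell_n=\nu_n((0,y])\to y$ for every $y>0$. By monotonicity the convergence is locally uniform in $y$. This gives $\ell_n\sim\ell(1/n)$ and, on taking $n=\lfloor1/s\rfloor$, also $\ell(sy)/\ell(s)\to1$ as $s\downarrow0$.
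\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{L3}}]
Statement (b) implies
\begin{equation}\label{vague}
\frac{\eta^*(s\,\cdot)}{s^pS(s)}\to Cy^{p-1}dy\quad\text{vaguely on }(0,\infty)\text{ as }s\downarrow0 .
\end{equation}
Conversely, (\ref{vague}) gives $\eta^*((s/2,s])\le Ks^pS(s)$ for small $s$. By Potter's bound (Theorem \ref{A2}), $\eta^*((2^{-j-1}s,2^{-j}s])\le K2^{-jp/2}s^pS(s)$ for all $j\ge0$. Summing over $j$ and using dominated convergence, we get (b).

The case $p=1$, $S=1$ of this equivalence says that (a) holds if and only if $\eta(s\,\cdot)/s\to C\,dy$ vaguely. The latter is equivalent to (\ref{vague}), because $S(sy)/S(s)\to1$ locally uniformly. So (a) and (b) are equivalent.

Each of (b) and (c) makes $\eta^*$ a finite measure. The function $W(v)=\eta^*((0,1-e^{-v}])$ has Laplace--Stieltjes transform $\widehat W(t)=\int(1-u)^t\eta^*(du)$. Since $\widehat W$ is monotone and $t_{n+1}/t_n\to1$, (c) is equivalent to $t^p\widehat W(t)/S(1/t)\to C\Gamma(p)$ as $t\to\infty$ through the reals. By Theorem \ref{A3} and $1-e^{-v}\sim v$, this is equivalent to (b). For the last assertion take $S=1$, $p=k$ and $t_n=n-k$.
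\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Put $z=w/\ell$, so that $R(V(u))=1/z(u)$ a.e. With $s=\Fb(x)$,
\begin{equation}\label{mu}
\mu_1(x)=-\av{\log z},\qquad e^{(\beta-1)\mu_\beta(x)}=\av{z^{1-\beta}}\quad(\beta\neq1).
\end{equation}
By Lemma \ref{L2}, $\ell$ is slowly varying. Since $s\ell(s)$ is positive and monotone, $\log\ell$ is bounded on compact subsets of $(0,1/2]$. Let $\nu_0(du)=\nu(du)/\ell(u)$ on $(0,1/2]$. With $\eta=\nu_0$, $S=\ell$ and $p=C=1$, statement (b) of Lemma \ref{L3} holds by the definition of $\ell$. Also $z\,du\le\nu_0$ by (\ref{nu}). Therefore
\begin{equation}\label{mass}
\frac{\nu_0((0,s])}s\to1,\qquad\int q_n\,d\nu_0\to1,\qquad\limsup_{s\downarrow0}\av z\le1 .
\end{equation}
In particular $z$ is integrable near $0$, so $\mu_\beta(x)$ is well defined. By Jensen's inequality $\mu_\beta(x)\ge-\log\av z$, so any limit of $\mu_\beta$ is nonnegative.

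After the substitution $y=V(u)$, condition $(A_\beta)$ says that for some $m$
\begin{equation}\label{Aw}
\int_s^1(1-u)^mw^{1-\beta}(u)\,du<\infty\quad\text{for all }s\in(0,1),
\end{equation}
with $|\log w|$ in place of $w^{1-\beta}$ when $\beta=1$. By Lemma \ref{L1}, this holds with $m=\beta(n-k)$ whenever $h_\beta(g_n^{(k)})$ exists. So $(A_\beta)$ is necessary, and we assume it from now on.

\textbf{Case $\beta=1$.} On $(0,1/2]$ define
\[
\eta=(z-1-\log z)\,du+(\nu_0-z\,du)=\nu_0-du-\log z\,du .
\]
The first expression shows that $\eta$ is a positive measure. It is finite on compact subsets by (\ref{Aw}). From (\ref{mu}) and (\ref{mass}),
\begin{equation}\label{side1}
\mu_1(x)=\eta((0,s])/s+o(1).
\end{equation}
Next, split $E\log(w(U_n)/\ell_n)$ as
\[
\int_0^{1/2}q_n\log z\,du+\int_0^{1/2}q_n\log\frac{\ell(u)}{\ell_n}\,du+\int_{1/2}^1q_n\log\frac{w(u)}{\ell_n}\,du .
\]
The first term is $-\int q_n\,d\eta+o(1)$, by (\ref{mass}) and $P(U_n\le1/2)\to1$. In the second put $u=y/n$. We have $\ell(y/n)/\ell_n\to1$, and Potter's bound gives $|\log(\ell(y/n)/\ell_n)|\le K+|\log y|$ for $y\le n/2$. By (\ref{dom}) and dominated convergence this term tends to $0$. The third term is $O(n^k2^{-n}\log n)$, by (\ref{Aw}) and $\log\ell_n=O(\log n)$.

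By Lemma \ref{L1}(i), for large $n$ the entropy exists exactly when $\int q_n\,d\eta<\infty$, and then
\begin{equation}\label{side2}
h(g_n^{(k)})=h(g^{(k)})-\int q_n\,d\eta+o(1).
\end{equation}
The assertion follows from (\ref{side1}), (\ref{side2}) and Lemma \ref{L3}.

\textbf{Case $\beta\ne1$.} We have $h_\beta(g_n^{(k)})\to h_\beta(g^{(k)})-c$ if and only if the ratio in Lemma \ref{L1}(ii) tends to $C=e^{(\beta-1)c}$. The part of the integral over $(1/2,1)$ is $O(2^{-t_n})$ by (\ref{Aw}), and the factor in front grows at most polynomially. So this part may be dropped. Now apply Lemma \ref{L3} with $\eta=z^{1-\beta}du$ and $S=\ell^{1-\beta}$, noting that $\ell_n\sim\ell(1/t_n)$. The ratio tends to $C$ if and only if $\av{z^{1-\beta}}\to C$. By (\ref{mu}) this means $\mu_\beta(x)\to c$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
\textbf{Part I.} By Theorem \ref{T1} we must show that $\mu_\beta(x)\to0$ is equivalent to the stated condition. Put $z_s(y)=z(sy)$ for $0<y<1$, and let $s\downarrow0$ along an arbitrary sequence. Condition (\ref{c0}) says that $z_s\to1$ in measure. When it holds, (\ref{mass}) and bounded convergence give
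\begin{equation}\label{Lone}
\av{|z-1|}=\av z-1+2\av{(1-z)^+}\to0 .
\end{equation}
Define, for $t>0$,
\[
\kappa_1(t)=t-1-\log t,\qquad\kappa_\beta(t)=t-1+\frac{t^{1-\beta}-1}{\beta-1}\quad(\beta\ne1).
\]
Each $\kappa_\beta$ is strictly convex, with minimum $0$ at $t=1$.

Suppose $\mu_\beta(x)\to0$. By (\ref{mu}) and (\ref{mass}), $\av{\kappa_\beta(z)}\to0$. This gives (\ref{c0}), and hence (\ref{Lone}). If $\beta=1$, then (\ref{c1}) follows from $|\log t|\le\kappa_1(t)+|t-1|$. If $\beta>1$, the nonnegative functions $z_s^{1-\beta}$ tend to $1$ in measure and their integrals tend to $1$, so they are uniformly integrable. Then (\ref{c2}) follows from $|1/t-1|^{\beta-1}\le1+t^{1-\beta}$.

Conversely, if $\beta<1$ and (\ref{c0}) holds, then $\av{z^{1-\beta}}\to1$ by (\ref{Lone}) and $|t^{1-\beta}-1|\le|t-1|$. For $\beta=1$ the converse is trivial. If $\beta>1$, then (\ref{c2}) gives convergence in measure. It also gives uniform integrability of $z_s^{1-\beta}$, because $t^{1-\beta}\le2^{\beta-1}(1+|1/t-1|^{\beta-1})$. So again $\av{z^{1-\beta}}\to1$.

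\textbf{Part II.} Let $Q_n=g^{(k)}(Z_n)/g_n^{(k)}(Z_n)$. Then
\[
E|1-Q_n|\le\int|g_n^{(k)}-g^{(k)}|=2E(1-Q_n)^+,
\]
so convergence in total variation holds if and only if $Q_n\to1$ in probability. The sequence $nU_n$ is tight in $(0,\infty)$. By Theorem \ref{A1} and (\ref{g}), $g^{(k)}(Z_n)/P_n\to1$ in probability. Likewise $\ell(U_n)/\ell_n\to1$ in probability. Now (\ref{key}) shows that $Q_n/z(U_n)\to1$ in probability. Thus convergence in total variation is equivalent to $E\min(1,|z(U_n)-1|)\to0$. By Lemma \ref{L3} with $\eta=\min(1,|z-1|)\,du$ and $C=0$, this is equivalent to (\ref{c0}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Let $\theta=-\log G$ on $\{0<G<1\}$. For $G=\Phi_\alpha,\Psi_\alpha,\Lambda$ respectively, define $(X^*,a_n^*,b_n^*)$ to be
\[
(\alpha\log X,\,1,\,\alpha\log a_n),\quad(-\alpha\log(r(F)-X),\,1,\,-\alpha\log a_n),\quad(X,\,a_n,\,b_n).
\]
Condition (\ref{B}) says that $X^*$ is a.s.\ defined and that $Ee^{-\epsilon X^*}<\infty$ for some $\epsilon>0$. When $X^*$ is a.s.\ defined, its df is absolutely continuous and lies in $\D(\Lambda)$ with norming constants $a_n^*,b_n^*$. Let $V^*$ and $\ell^*$ be the functions $V$ and $\ell$ of this df, with $\xi=0$. Then
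\[
\log\theta(Z_n)=\rho_n(nU_n),\qquad\rho_n(y)=\frac{b_n^*-V^*(y/n)}{a_n^*}\to\log y,
\]
and $\rho_n$ is increasing.

\textbf{Part I.} Suppose that $D(g_n^{(k)}\|g^{(k)})<\infty$ for some $n$. Then $0<G(Z_n)<1$ a.s. In the Fr\'echet case this gives $F^n(0)\le P(Z_n\le0)=0$, so $X^*$ is a.s.\ defined in every case. The variational inequality for relative entropy yields
\[
\tfrac12E\theta(Z_n)\le D(g_n^{(k)}\|g^{(k)})+\log Ee^{Y/2}<\infty .
\]
By Markov's inequality, for this $n$ and all $x$,
\[
P(X^*\le x)^n\le P(V^*(U_n)\le x)\le e^{(x-b_n^*)/a_n^*}E\theta(Z_n).
\]
So the left tail of $X^*$ decays exponentially, and (\ref{B}) is necessary.

\textbf{Part II.} Assume (\ref{B}). We claim that $\theta(Z_n)$ and $\log\theta(Z_n)$ are integrable for large $n$, and that
\begin{equation}\label{mom}
E\theta(Z_n)\to EY,\qquad E\log\theta(Z_n)\to E\log Y .
\end{equation}
By (\ref{nu}), $V^*(s/2)-V^*(s)\le2\ell^*(s)$, and by Lemma \ref{L2}, $a_n^*\sim\ell^*(1/n)$. Sum this bound over successive halvings from $\max(y,1)/n$ down to $\min(y,1)/n$, and use Potter's bound with exponent $1/2$. Since $\rho_n(1)\to0$, we get
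\[
|\rho_n(y)|\le K\max(y,1/y)^{1/2},\qquad0<y\le n/2 .
\]
By monotonicity, also $e^{\rho_n(y)}\le e^{K(1+\sqrt y)}$ in this range. By (\ref{dom}) and dominated convergence, the expectations restricted to $\{U_n\le1/2\}$ have the limits in (\ref{mom}).

For $u>1/2$ we have $1-u=P(X^*\le V^*(u))\le Ke^{\epsilon V^*(u)}$. Moreover $1/a_n^*\le K\sqrt n$ and $0\le\rho_n(n/2)\le K\sqrt n$ for large $n$. Hence
\[
0\le\rho_n(nu)=\rho_n(n/2)+\frac{V^*(1/2)-V^*(u)}{a_n^*}\le K\sqrt n\,\Big(1+\log\frac1{1-u}\Big).
\]
So $\{U_n>1/2\}$ contributes at most $n^ke^{K\sqrt n}\,2^{-(n-k-K\sqrt n)}\to0$ to either expectation. This proves (\ref{mom}).

By (\ref{g}), $-\log g^{(k)}=\log(\sigma\Gamma(k))+\theta-(k+\xi)\log\theta$. Thus $\log g^{(k)}(Z_n)$ is integrable for large $n$, and its mean tends to $-h(g^{(k)})$. For such $n$ the relative entropy is finite exactly when $h(g_n^{(k)})$ exists, and then
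\[
D(g_n^{(k)}\|g^{(k)})=h(g^{(k)})-h(g_n^{(k)})+o(1).
\]
Theorem \ref{T2} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
We may take the same $m$ in both assumptions. The second one reads $\int(1-u)^m\nu(du)<\infty$. So $\ell$ is finite, and $\hat a_n$ is finite for $n\ge m+k$. For a pdf $q$ on $(0,1)$ with $\nu(q)=\int q\,d\nu<\infty$, and for $t>0$, put
\[
\Delta(q)=\log\nu(q)-\int q\log w\,du,\qquad\eta_t=\kappa_1(w/t)\,du+\frac{\nu-w\,du}t .
\]
The measure $\eta_t$ is positive, and expanding $\kappa_1$ gives
\begin{equation}\label{var}
\int q\,d\eta_t=\Delta(q)+\kappa_1(\nu(q)/t).
\end{equation}
Taking $t=\nu(q)$ shows that $\Delta(q)\in[0,\infty]$. If $q\le Mq'$ everywhere for another such pdf $q'$, then taking $t=\nu(q')$ gives
\begin{equation}\label{comp}
\Delta(q)+\kappa_1(\nu(q)/\nu(q'))\le M\Delta(q').
\end{equation}
Let $\chi_s$ be the uniform pdf on $(0,s]$, so that $\nu(\chi_s)=\ell(s)$ and $\Delta(\chi_s)=J(s)$. For $a_n=\hat a_n$ we have $\ell_n=\nu(q_n)$. By Lemma \ref{L1}(i), $h(\hat g_n^{(k)})$ exists if and only if $\Delta(q_n)<\infty$, and then
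\[
h(\hat g_n^{(k)})=h(g^{(k)})-\Delta(q_n)+O(1/n).
\]

\textbf{Part (ii).} Let $I_j=(2^{-j-1},2^{-j}]$ for $j\ge1$, let $e_j$ be the uniform pdf on $I_j$, and put $v_j=\nu(e_j)$ and $\omega_j=\omega(2^{-j})$. Since $1/n=O(\omega(1/n))$, it suffices to show that each of the estimates $\Delta(q_n)=O(\omega(1/n))$ and $J(s)=O(\omega(s))$ is equivalent to
\begin{equation}\label{dy}
\Delta(e_j)+\log^2(v_{j+1}/v_j)=O(\omega_j),\qquad j\to\infty .
\end{equation}

Suppose that one of the two estimates holds, and let $q'$ be $q_{2^j}$ or $\chi_{2^{-j}}$ accordingly. For large $j$ both $e_j$ and $e_{j+1}$ are at most $Kq'$. By (\ref{comp}), each of $\Delta(e_j)$, $\kappa_1(v_j/\nu(q'))$ and $\kappa_1(v_{j+1}/\nu(q'))$ is $O(\omega_j)$. In particular the two ratios tend to $1$. Since $\kappa_1(t)\sim\frac12\log^2t$ as $t\to1$, (\ref{dy}) follows.

Now assume (\ref{dy}). Choose $j_0$ such that, for $j\ge j_0$, the bound in (\ref{dy}) holds and $2^{-1/2}\le v_{j+1}/v_j\le2^{1/2}$. Let $i,j\ge j_0$ and $d=|i-j|$. Then
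\[
\log^2(v_i/v_j)\le Kd^2\omega_{\min(i,j)},\quad2^{-d/2}\le v_i/v_j\le2^{d/2},\quad\omega_{\min(i,j)}\le2^{(j-i)^+}\omega_j .
\]
Using (\ref{var}) and $\kappa_1(e^x)\le x^2e^{|x|}$, we obtain
\begin{equation}\label{block}
\int e_i\,d\eta_{v_j}\le K(1+d^2)\,2^{d/2}\,2^{(j-i)^+}\omega_j .
\end{equation}
Let $j$ be large, and let $q$ be either $q_n$ with $1/n\in I_j$ or $\chi_s$ with $s\in I_j$. By (\ref{dom}), $q_n(u)\le Kne^{-nu/4}$. So in both cases
\[
q\le K\,2^{j-i}\exp(-2^{j-i}/8)\,e_i\quad\text{on }I_i .
\]
Combine this with (\ref{block}), and sum separately over $i\ge j$ and $j_0\le i<j$:
\[
\int_{(0,2^{-j_0}]}q\,d\eta_{v_j}\le K\omega_j\sum_{d\ge0}(1+d^2)\big(2^{-d/2}+2^{5d/2}\exp(-2^d/8)\big)\le K\omega_j .
\]
On $(2^{-j_0},1)$ the pdf $\chi_s$ vanishes, while $q_n(u)\le Kn^k(1-2^{-j_0})^n(1-u)^m$. The two assumptions of the theorem give
\[
\int_{(2^{-j_0},1)}(1-u)^m\,\eta_t(du)\le K(1+1/t+|\log t|),\qquad t>0.
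\]
Also $K^{-1}n^{-1/2}\le v_j\le Kn^{1/2}$. So this range contributes $O(1/n)=O(\omega_j)$. By (\ref{var}), $\Delta(q)\le\int q\,d\eta_{v_j}\le K\omega_j$. Since $\omega_j\le2\omega(u)$ for $u\in I_j$, both estimates follow.

\textbf{Part (i).} A nonnegative function that tends to $0$ as $s\downarrow0$ is bounded near $0$ by a positive nondecreasing concave $\omega$ with $\omega(0+)=0$. Such an $\omega$ meets the requirements of (ii). The same applies to a null sequence placed at the points $1/n$. So (ii) shows that (a) and (b) are equivalent.

If (b) holds and $0<y<1$, then (\ref{comp}) with $\chi_{sy}\le\chi_s/y$ gives
\[
\kappa_1(\ell(sy)/\ell(s))\le J(s)/y\to0 .
\]
Hence $\ell$ is slowly varying, and $F\in\D(G)$ by Lemma \ref{L2}. For any $F\in\D(G)$, with $s=\Fb(x)$, Potter's bound and dominated convergence give
\[
\mu_1(x)=J(s)+\int_0^1\log\frac{\ell(sy)}{\ell(s)}\,dy=J(s)+o(1).
\]
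We saw in the proof of Theorem \ref{T2} that $\mu_1(x)\to0$ is equivalent to (\ref{c1}). So (b) and (c) are equivalent.

Finally, assume (a)--(c) and let $a_n,b_n$ be norming constants. By Theorem \ref{T2}, $\log(a_n/\hat a_n)=h(\hat g_n^{(k)})-h(g_n^{(k)})\to0$. Hence $\hat a_n$ may replace $a_n$ in (\ref{doa}).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{P1}}]
Let $0<\epsilon_j<1$ for $j\ge1$. On $(1/(j+1),1/j]$ put $w=\epsilon_j$ on a subinterval of relative length $1/(j+1)$, and $w=1+(1-\epsilon_j)/j$ on the rest. Then $w$ has mean $1$ on each of these intervals. The function $V(u)=\int_u^1w(t)t^{-1-\xi}dt$ is strictly decreasing and locally bi-Lipschitz on $(0,1]$. It therefore defines an absolutely continuous df $F$, which has this $w$ and has $\nu=w\,du$.

Since $\ell(1/j)=1$ and $s\ell(s)$ is monotone, $\ell(s)\to1$. So $F\in\D(G)$ by Lemma \ref{L2}, and $R(V(u))\sim1/w(u)$. Condition (\ref{c0}) holds by construction. Every $(A_\beta)$ holds, because $\log w$ is bounded on each $[s,1]$. On the $j^{th}$ interval, the means of $-\log w$ and of $|\log w|$ are both
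\[
\frac{\log(1/\epsilon_j)}{j+1}+o(1),\qquad\text{and the mean of $w^{1-\beta}$ is}\qquad1+\frac{\epsilon_j^{1-\beta}}{j+1}+o(1).
\]
The $j^{th}$ interval has length $o(1/j)$. So if one of these means has a finite limit, the corresponding average over $(0,s]$ has the same limit. We now apply Theorems \ref{T1} and \ref{T2}.

For (i) take $\epsilon_j=e^{-cj}$. Then $\mu_1(x)\to c$, and $h(f)$ exists because $\int_0^1|\log w|<\infty$. For (ii) take $\epsilon_j=(j+1)^{-1/(\beta_0-1)}$. Then $\mu_\beta(x)\to0$ for $\beta<\beta_0$, while $\liminf_j\langle w^{1-\beta}\rangle_{1/j}\ge2$ for $\beta\ge\beta_0$. For (iii) take $\epsilon_j=1/\log(j+2)$. Then $\mu_\beta(x)\to0$ for all $\beta$, and $1/w$ is essentially unbounded near $0$.
\end{proof}

\appendix
\section{}

\begin{thm}[de Haan and Ferreira, 2006, Theorem 1.1.2]\label{A1}
Relation (\ref{doa}) holds if and only if $(V(y/n)-b_n)/a_n\to\tau(y)$ for every $y>0$. By monotonicity, the convergence is then locally uniform on $(0,\infty)$.
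\end{thm}

\begin{thm}[Bingham et al., 1987, Theorems 1.2.1 and 1.5.6]\label{A2}
If $S$ is slowly varying at $0$, then $S(sy)/S(s)\to1$ as $s\downarrow0$, locally uniformly in $y>0$. If also $\log S$ is bounded on compact subsets of $(0,1/2]$, then for each $\delta>0$ there is $K$ such that
\[
S(u)/S(v)\le K\max(u/v,v/u)^\delta,\qquad0<u,v\le1/2\qquad\text{(Potter's bound)}.
\]
\end{thm}

\begin{thm}[Karamata; Bingham et al., 1987, Theorem 1.7.1$'$]\label{A3}
Let $W$ be the distribution function of a finite measure on $(0,\infty)$, and let $\widehat W(t)=\int e^{-tv}dW(v)$. Let $S$ be slowly varying at $0$, $p>0$ and $0\le C<\infty$. Then
\[
\lim_{v\downarrow0}\frac{W(v)}{v^pS(v)}=\frac{C}{\Gamma(1+p)}\iff\lim_{t\to\infty}\frac{t^p\,\widehat W(t)}{S(1/t)}=C .
\]
\end{thm}

\begin{thm}[Resnick, 1987, Propositions 1.15--1.17]\label{A4}
If $F\in\D(G)$ has a pdf that is positive and nonincreasing in a left neighbourhood of $r(F)$, then $R(x)\to1$ as $x\uparrow r(F)$.
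\end{thm}

\end{document}
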